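\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textbf{Global Null Controllability with Polynomial Cost for a Chemotaxis System of Parabolic-Elliptic Type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic-elliptic Keller-Segel system, with positive degradation rate, in a smooth bounded domain of any dimension. One control acts on the cell density in an arbitrary nonempty open set, and the state has no sign constraint. We prove that every bounded initial value $u_0$ can be steered to zero in every time $T>0$ by a control bounded by $C_\varepsilon(1+\|u_0\|_{L^\infty}^2+T^{-2-\varepsilon})$, for any $\varepsilon>0$. The cost of fast controls is therefore polynomial in $1/T$, whereas for the heat equation it is exponential. The exponent $2$ of $1/T$ cannot be lowered for any $u_0$ that is nontrivial outside the closure of the control set. In dimension two, the exponent of $\|u_0\|_{L^\infty}$ is also optimal.
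\end{abstract}

\section{Introduction and main results}

This paper deals with the controlled parabolic-elliptic system
\begin{equation}\label{e}
\begin{cases}
\partial_t u=\nabla\cdot(\nabla u-\chi u\nabla v)+\mathbf 1_\omega f & \text{in }\Omega\times(0,T),\\
0=\Delta v-\gamma v+\delta u & \text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0 & \text{on }\partial\Omega\times(0,T),\\
u(x,0)=u_0(x) & x\in\Omega.
\end{cases}
\end{equation}
Here $\chi,\gamma,\delta$ are positive constants, $\nu$ is the outward unit normal, and the control $f$ acts only in the subset $\omega$ of $\Omega$.

\bigskip

For $f=0$, system \eqref{e} is a simplified form of the model of Keller and Segel \cite{KS}. Cells of density $u$ move up the gradient of a rapidly diffusing chemical $v$ which they themselves secrete. Except in dimension one, this aggregation can make large solutions blow up in finite time \cite{JL,Nagai}. A control for large data must therefore prevent a collapse that may take place far from $\omega$.

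\bigskip

We call \eqref{e} \emph{globally null controllable at time $T$} if for every $u_0\in L^\infty(\Omega)$ some bounded control produces a bounded solution with $u(\cdot,T)=0$. The \emph{cost} $\mathcal C(u_0,T)$ is the infimum of the $L^\infty$ norms of such controls. For the linear heat equation, the cost of fast controls is exponential in $1/T$; see \cite{Miller}.

\bigskip

Guo and Zhang \cite{GZ} proved that \eqref{e} can be steered to zero provided that
\begin{equation}\label{small}
\|u_0\|_{L^\infty(\Omega)}\le e^{-c_1(1+T+1/T)}.
\end{equation}
Their control is bounded by $e^{C(1+T+1/T)}$ times the norm of $u_0$. Condition \eqref{small} reappears in the recent result of Bapu \cite{Bapu} on boundary control of a one-dimensional variant. Local controllability to trajectories of fully parabolic models was obtained in \cite{CSG,GZ2,TZ}, and controllability after linearization through an a priori bound on the drift is studied in \cite{OW}. The closest global result we know is that of Tao and Yang \cite{TY}, who prove small-time global controllability to positive trajectories for a chemotaxis-fluid system. They control all the unknowns, on a part of the boundary meeting each of its components, and their main theorems do not estimate the cost.

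\bigskip

We remove condition \eqref{small} and determine the exact power of $1/T$ in the cost. To do so we exploit the drift, which in \cite{GZ} is treated as a perturbation. A density of size $A$ held in $\omega$ costs $O(A^2)$ and creates, through the elliptic equation, a velocity field of size $A$ in all of $\Omega$. We show that suitable fields of this kind bring the state exactly to zero in a time only slightly longer than $1/A$.

The main obstacle is that all these fields are tangent to $\partial\Omega$. If $\overline\omega\subset\Omega$, boundary points never reach $\omega$. Hence the flushing condition, which underlies uniform control of transport-diffusion equations \cite{CG,GL,EBBM}, fails. Our substitute is Theorem \ref{th-obs}. For a suitable periodic field, sums of eigenfunctions with eigenvalues at most $\Lambda$, where $A\le\Lambda\le A^{2-30\alpha}$, are observed with constant $\exp(2\Lambda A^{17\alpha-1})$ in place of the usual $\exp(C\sqrt\Lambda)$. Here $\alpha>0$ is arbitrarily small.

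Several ideas come from earlier work. Large auxiliary trajectories, and potential flows that carry particles to the control region, belong to Coron's return method \cite{Coron}; see \cite{GH} for the use of Runge approximation in this context. Alternating low-frequency control with dissipation is the method of Lebeau and Robbiano \cite{LR}. Nonlinear time iterations can be found in \cite{ACU,Marbach}. Logarithmic convexity is classical \cite{BT}, and its weighted form is used for observability in \cite{BP}.

\bigskip

In what follows, $\Omega\subset\mathbb R^N$ ($N\ge1$) is a bounded connected open set with $C^\infty$ boundary, and $\omega\subset\Omega$ is open and nonempty. We put $Q=\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$, and extend controls by zero outside $\omega$. We write $|\cdot|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_p$ for the $L^p$ norm on the space-time cylinder under consideration. Open balls are denoted by $\BB(x,r)$, and
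\[
\rho(x)=\operatorname{dist}(x,\partial\Omega),\qquad \Omega_d=\{x\in\Omega:\rho(x)>d\},
\]
\[
W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)\subset C([0,T];L^2(\Omega)).
\]

\begin{definition}
A \emph{weak solution} of \eqref{e} is a pair $u\in W(0,T)\cap L^\infty(Q)$, $v\in L^2(0,T;H^1(\Omega))\cap L^\infty(Q)$ such that $u(\cdot,0)=u_0$ and, for all $\varphi\in L^2(0,T;H^1(\Omega))$,
\begin{gather*}
\int_0^T\langle\partial_tu,\varphi\rangle\,dt+\iint_Q(\nabla u-\chi u\nabla v)\cdot\nabla\varphi=\iint_{Q_\omega}f\varphi,\\
\iint_Q\big[\nabla v\cdot\nabla\varphi+(\gamma v-\delta u)\varphi\big]=0.
\end{gather*}
\end{definition}

Our main result reads as follows.

\begin{theorem}\label{th-main}
Let $\varepsilon>0$. There is a constant $C_\varepsilon$, depending only on $\Omega,\omega,\chi,\gamma,\delta$ and $\varepsilon$, with the following property. For every $T>0$ and every $u_0\in L^\infty(\Omega)$ there is a control $f\in L^\infty(Q_\omega)$ for which \eqref{e} has a weak solution with $u(\cdot,T)=v(\cdot,T)=0$ and
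\begin{equation}\label{cost}
\|f\|_\infty+\|u\|_\infty^2\le C_\varepsilon\left(1+|u_0|_\infty^2+\frac1{T^{2+\varepsilon}}\right).
\end{equation}
\end{theorem}

The second theorem gives the corresponding lower bounds.

\begin{theorem}\label{th-low}
{\rm(i)} Suppose that $u_0\in L^\infty(\Omega)$ is not almost everywhere zero in $\Omega\setminus\overline\omega$. Then there are $c,T_0>0$, depending on $u_0$, such that $\mathcal C(u_0,T)\ge cT^{-2}$ for $0<T\le T_0$. Consequently,
\begin{equation}\label{limit}
\lim_{T\to0^+}\frac{\log\mathcal C(u_0,T)}{\log(1/T)}=2.
\end{equation}
{\rm(ii)} Let $N=2$. There are a ball $D\subset\Omega$ and $c,M_0>0$ such that $\mathcal C(M\mathbf 1_D,T)\ge cM^2$ for all $M\ge M_0$ and all $T>0$.
\end{theorem}

\begin{remark}
For $u_0$ as in (i), the minimal null control time under the constraint $\|f\|_\infty\le F$ is thus $F^{-1/2+o(1)}$ as $F\to\infty$. We do not decide whether \eqref{cost} holds with $\varepsilon=0$, nor whether the power of $|u_0|_\infty$ is optimal when $N\ne2$. As in \cite{GZ}, the state may change sign. For data as in (i), the strong maximum principle rules out reaching zero with $u\ge0$.
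\end{remark}

Section 2 collects facts about linear equations. Section 3 constructs the drift and proves the observability inequality. Theorems \ref{th-main} and \ref{th-low} are proved in Sections 4 and 5. Replacing $(u,v,f)$ by $(\chi\delta u,\chi v,\chi\delta f)$, we assume from now on that $\chi=\delta=1$.

\section{Some results for linear equations}

We begin with the elliptic equation. Let $G\eta$ denote the solution of
\[
-\Delta v+\gamma v=\eta\ \text{ in }\Omega,\qquad \partial_\nu v=0\ \text{ on }\partial\Omega.
\]
The next statement combines the estimates of \cite{ADN} with the maximum principle and Hopf's lemma.

\begin{proposition}\label{ell}
The operator $G$ is bounded from $L^p(\Omega)$ to $W^{2,p}(\Omega)$ for $1<p<\infty$, and from $C^{j,1/2}(\overline\Omega)$ to $C^{j+2,1/2}(\overline\Omega)$ for $j\ge0$. Moreover,
\[
\gamma|G\eta|_\infty\le|\eta|_\infty,\qquad |\Delta G\eta|_\infty\le2|\eta|_\infty,\qquad |\nabla G\eta|_\infty\le C|\eta|_\infty.
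\]
If $\eta\ge0$ is smooth and not identically zero, then $\min_{\overline\Omega}G\eta>0$.
\end{proposition}

We shall move sources into $\omega$ by means of a Runge-type property.

\begin{lemma}\label{runge}
Let $U\subset\Omega$ be open and connected, with $U\cap\omega\ne\emptyset$, and let $\theta\in C_c^\infty(U)$. Then there are $\theta_n\in C_c^\infty(\omega)$ such that $D^iG\theta_n\to D^iG\theta$ uniformly on $\overline\Omega\setminus U$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
Consider a functional $\mathcal L(V)=\sum_{i\le2}\int D^iV\cdot d\mu_i$, where the $\mu_i$ are finite tensor-valued measures on $\overline\Omega\setminus U$. Suppose that $\mathcal L$ vanishes on $G(C_c^\infty(\omega))$. The formula $h(\varphi)=\mathcal L(G\varphi)$ defines a distribution on $U$ that vanishes on $U\cap\omega$. For $\varphi\in C_c^\infty(U)$ we have $h(\gamma\varphi-\Delta\varphi)=\mathcal L(\varphi)=0$. Thus $\Delta h=\gamma h$, so $h$ is real analytic and vanishes in $U$. In particular $\mathcal L(G\theta)=0$, and the Hahn-Banach theorem gives the claim.
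\end{proof}

We turn to the parabolic problem
\begin{equation}\label{lin}
\partial_tw=\Delta w-\nabla\cdot(Bw)+cw+g,\qquad \partial_\nu w=0,\qquad w(0)=w_0.
\end{equation}

\begin{proposition}\label{max}
Let $B$, $\nabla\cdot B$, $c$, $g$ and $w_0$ be bounded, with $B\cdot\nu=0$ on the boundary. Assume that $c-\nabla\cdot B\le\lambda(t)$ for a bounded function $\lambda$ of either sign. Then the unique solution $w\in W(0,T)$ of \eqref{lin} satisfies
\[
|w(t)|_\infty\le e^{\int_0^t\lambda}|w_0|_\infty+\int_0^te^{\int_s^t\lambda}|g(s)|_\infty\,ds.
\]
\end{proposition}

\begin{proof}
Call the right-hand side $M(t)$. The functions $y=\pm w-M$ satisfy $\partial_ty-\Delta y+B\cdot\nabla y\le(c-\nabla\cdot B)y$, $\partial_\nu y=0$ and $y(0)\le0$. Testing with $y_+$ and using Gronwall's lemma gives $y_+=0$.
\end{proof}

For $0<t\le1$, the Neumann heat semigroup satisfies
\begin{equation}\label{semi}
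|e^{t\Delta}h|_\infty\le Ct^{-N/4}|h|_2,\qquad |e^{t\Delta}\nabla\cdot F|_\infty\le Ct^{-1/2}|F|_\infty,
\end{equation}
where the divergence is taken in $H^1(\Omega)^*$. See \cite[Lemma 1.3]{Winkler}; the second bound is dual to the gradient estimate given there.

Let $(e_i)$ be an orthonormal basis of Neumann eigenfunctions, $-\Delta e_i=\lambda_ie_i$. Let $E_\Lambda=\operatorname{span}\{e_i:\lambda_i\le\Lambda\}$, with orthogonal projection $\Pi_\Lambda$. For $\Lambda\ge1$ and $\phi\in E_\Lambda$,
\begin{equation}\label{spec}
|\phi|_\infty\le C\Lambda^{N/4}|\phi|_2,\qquad |\phi|_2\le Ce^{C\sqrt\Lambda}\|\phi\|_{L^2(\omega)}.
\end{equation}
The first bound follows from \eqref{semi} with $t=1/\Lambda$. The second is the spectral inequality of \cite{LR,JeL}; see \cite{BM} for Neumann conditions.

We need a better constant when only a thin boundary layer is unobserved. It rests on the H\"older stability of the elliptic Cauchy problem and the three-spheres inequality \cite[Theorems 1.7 and 1.10]{ARRV}, which combine into the following statement.

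\begin{lemma}\label{cauchy}
Let $\BB_s$ be the ball of radius $s$ about the origin of $\mathbb R^N_x\times\mathbb R_y$. Let $\mathcal A$ be a symmetric, uniformly elliptic, Lipschitz matrix field on $\BB_8$, equal to the identity on $\BB_1$. If $\operatorname{div}(\mathcal A\nabla F)=0$ in $\BB_8$ and $F(\cdot,0)=0$, then
\[
\|F\|_{L^2(\BB_5)}\le C\|\partial_yF(\cdot,0)\|_{L^2(|x|<1)}^\vartheta\|F\|_{L^2(\BB_8)}^{1-\vartheta}.
\]
Here $C$ and $\vartheta\in(0,1)$ depend only on $N$ and on the ellipticity and Lipschitz bounds.
\end{lemma}

\begin{proposition}\label{collar}
There are $C,d_0>0$, depending only on $\Omega$, such that
\[
|\phi|_2\le Ce^{Cd\sqrt\Lambda}\|\phi\|_{L^2(\Omega_d)}\qquad(0<d\le d_0,\ \Lambda\ge1,\ \phi\in E_\Lambda).
\]
\end{proposition}

\begin{proof}
Write $\phi=\sum a_ie_i$. As in \cite{JeL}, put
\[
F(x,y)=\sum a_i\frac{\sinh(\sqrt{\lambda_i}\,y)}{\sqrt{\lambda_i}}e_i(x),
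\]
where the quotient means $y$ if $\lambda_i=0$. This function is harmonic in $\Omega\times\mathbb R$, and $F(\cdot,0)=0$, $\partial_yF(\cdot,0)=\phi$. By orthogonality,
\begin{equation}\label{Fy}
|y|\,|\phi|_2\le|F(\cdot,y)|_2\le|y|e^{\sqrt\Lambda|y|}|\phi|_2.
\end{equation}
Extend $F$ evenly across $\partial\Omega$ by the reflection $x\mapsto x-2\rho\nabla\rho$, whose differential is orthogonal on $\partial\Omega$. Since $\partial_\nu F=0$, the extension solves $\operatorname{div}(\mathcal A\nabla F)=0$ for $x$ in a fixed neighborhood of $\overline\Omega$. The matrix $\mathcal A$ is symmetric, uniformly elliptic, Lipschitz, and equal to the identity for $x\in\Omega$.

Let $\{p_j\}$ be a maximal $d$-separated subset of $\{\rho\ge2d\}$. The balls $\BB(p_j,d)$ lie in $\Omega_d$. For small $d$, the balls $\BB((p_j,0),5d)$ cover $\Omega\times(-d,d)$, and the concentric balls of radius $8d$ have bounded overlap. Apply Lemma \ref{cauchy} to $d^{-1}F(p_j+dx,dy)$, square, and sum over $j$ using H\"older's inequality. This gives
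\[
d^{-3}\int_{-d}^d|F(\cdot,y)|_2^2\,dy\le C\|\phi\|_{L^2(\Omega_d)}^{2\vartheta}\left(d^{-3}\int_{-8d}^{8d}|F(\cdot,y)|_2^2\,dy\right)^{1-\vartheta}.
\]
The result now follows from \eqref{Fy}.
\end{proof}

\section{Observability of a linear parabolic equation with large drift}

Fix $\alpha\in(0,1/100)$. For a large parameter $A$ we write
\[
\kappa=A^\alpha,\qquad S=\lceil2\log A\rceil.
\]
In this section and the next, constants $C$ depend only on $\Omega,\omega,\gamma,\alpha$, and so does the meaning of ``$A$ large''.

By a \emph{periodic source} we mean a function $\Theta(x,\sigma)\in C^\infty(\overline\Omega\times\mathbb R)$ that is $1$-periodic in $\sigma$, vanishes for $\sigma$ near the integers, and vanishes for $x$ outside a compact subset of $\omega$. Its field $b=\nabla G\Theta$ is smooth and tangent to $\partial\Omega$. We denote by $X_\sigma$ the flow of $b$ on $\overline\Omega$, with $X_0$ the identity, and consider
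\begin{equation}\label{adj}
\begin{cases}
\partial_t\phi+B\cdot\nabla\phi=\Delta\phi & \text{in }\Omega\times(0,S/A),\\
\partial_\nu\phi=0 & \text{on }\partial\Omega\times(0,S/A),\\
\phi(\cdot,0)=\phi_0,
\end{cases}
\qquad B(x,t)=A\,b(x,At).
\end{equation}

\begin{theorem}\label{th-obs}
There is a periodic source $\Theta$, independent of $A$, with the following property. If $A$ is large, $A\le\Lambda\le A^2\kappa^{-30}$ and $\phi_0\in E_\Lambda$, then the solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
|\phi_0|_2\le\exp\left(\frac{2\kappa^{17}\Lambda}{A}\right)\int_0^{S/A}\!\!\int_\omega|\phi|\,dxdt.
\end{equation}
\end{theorem}

The proof needs three lemmas. The first provides a flow that pushes points away from the boundary with almost no compression there, and that brings every interior point to $\omega$.

\begin{lemma}\label{field}
There are a periodic source $\Theta$, a number $\rho_0\in(0,1)$ and a smooth $1$-periodic function $a\ge0$ with $\int_0^1a=1$ such that:

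{\rm(a)} in the operator norm, $|Db-a(\sigma)\nabla\rho\otimes\nabla\rho|\le\alpha$ on $\{\rho\le\rho_0\}$ for all $\sigma$;

{\rm(b)} for each $x\in\Omega$ there is $\sigma>0$ with $X_\sigma(x)\in\omega$.
\end{lemma}

\begin{proof}
Take $a\in C_c^\infty(1/2,1)$ with $0\le a\le3$ and $\int a=1$, and extend it periodically.

Suppose first that $\Omega=(x_-,x_+)$, and fix a nondegenerate compact interval in $\omega$. Let $V_0$ be smooth, equal to $\gamma^{-1}\cosh(\sqrt\gamma(x-x_-))$ to the left of this interval and to $\gamma^{-1}\cosh(\sqrt\gamma(x-x_+))$ to its right. Then $\Theta=a(\sigma)(\gamma V_0-V_0'')$ satisfies (a) and (b) for small $\rho_0$. From now on, $N\ge2$.

\emph{Step 1: a field that repels from the boundary.} Let $V\in C^\infty(\overline\Omega)$ equal $1/\gamma+\rho^2/2$ near $\partial\Omega$. On $\partial\Omega$ we have $\partial_\nu V=0$, $D^2V=\nu\otimes\nu$ and $\gamma V-\Delta V=0$. A smooth function vanishing on $\partial\Omega$ is a $C^{0,1/2}$ limit of functions in $C_c^\infty(\Omega)$. So by Proposition \ref{ell}, $V$ is a $C^2(\overline\Omega)$ limit of functions in $G(C_c^\infty(\Omega))$. Lemma \ref{runge} with $U=\Omega$, together with continuity, now gives $\theta_0\in C_c^\infty(\omega)$ and $\rho_0>0$ such that $V_0=G\theta_0$ satisfies
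\begin{equation}\label{V0}
|D^2V_0-\nabla\rho\otimes\nabla\rho|\le\alpha/3\quad\text{on }\{\rho\le2\rho_0\}.
\end{equation}
We take $\rho_0<1$ so small that $\rho$ is smooth on this set and that $\Omega_{\rho_0}$ is connected and meets $\omega$. Integrating \eqref{V0} along normal lines gives $\nabla V_0\cdot\nabla\rho\ge\rho/2$ on $\{\rho\le2\rho_0\}$. Hence every trajectory of $\nabla V_0$ starting in $\Omega$ enters the compact set $P=\{\rho\ge2\rho_0\}$ and stays there.

\emph{Step 2: fields that are small near the boundary.} Given $x\in P$, choose a smooth path $p:[0,1]\to\Omega_{\rho_0}$ from $x$ to a point of $\omega$. Choose $r>0$ such that $\overline\BB(p(s),3r)\subset\Omega_{\rho_0}$ for all $s$, and $\BB(p(1),3r)\subset\omega$. The function
\[
V_s(y)=\gamma^{-1/2}\sum_{i=1}^Np_i'(s)\sinh\big(\sqrt\gamma\,(y_i-p_i(s))\big),\qquad 0\le s\le 1,
\]
which is used in this step only, satisfies $\Delta V_s=\gamma V_s$ and $\nabla V_s(p(s))=p'(s)$.

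Let $\zeta_s\in C_c^\infty(\BB(p(s),3r))$ equal $1$ near $\overline\BB(p(s),2r)$. Then $(\gamma-\Delta)(\zeta_sV_s)$ has compact support in $U_s=\Omega_{\rho_0}\setminus\overline\BB(p(s),2r)$, and $G$ maps it to $\zeta_sV_s$. The set $U_s$ meets $\omega$, and it is connected because $N\ge2$. So for each $\eta>0$, Lemma \ref{runge} gives $\theta\in C_c^\infty(\omega)$ with
\begin{equation}\label{approx}
|\nabla G\theta-\nabla V_{s'}|<\eta\ \text{ on }\overline\BB(p(s'),r),\qquad |D^2G\theta|<\eta\ \text{ on }\{\rho\le\rho_0\},
\end{equation}
for $s'=s$, and hence for all $s'$ near $s$. A finite partition of unity on $[0,1]$ yields a smooth family $\Theta_x(s')\in C_c^\infty(\omega)$ satisfying \eqref{approx} for every $s'\in[0,1]$.

By Gronwall's lemma, a trajectory $y(s)$ of $\nabla G\Theta_x(s)$ satisfies
\[
|y(s)-p(s)|\le C_x(|y(0)-x|+\eta)
\]
as long as the left side is at most $r$. The constant $C_x$ depends only on the Lipschitz constant of $\nabla V_s$, and not on $\eta$. Thus there is a neighborhood $O_x$ of $x$, independent of $\eta$, that is carried into $\omega$ at $s=1$ for all small $\eta$. Cover $P$ by finitely many such sets $O_{x_1},\dots,O_{x_J}$.

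\emph{Step 3: one period.} Divide $[0,1/2]$ into $J$ intervals. On the $i$-th interval, fix a smooth function $s_i(\sigma)\in[0,1]$ that vanishes near the endpoints and attains the value $1$, and set $\Theta=s_i'(\sigma)\Theta_{x_i}(s_i(\sigma))$. During this interval every point of $O_{x_i}$ visits $\omega$, and at its end every point of $\overline\Omega$ is back where it started. On $[1/2,1]$ set $\Theta=a(\sigma)\theta_0$. Extend $\Theta$ periodically.

Since $J$ and the $s_i$ do not depend on $\eta$, property (a) follows from \eqref{V0} and \eqref{approx} for small $\eta$. The map $X_1$ is the time-one map of $\nabla G\theta_0$. By Step 1, each trajectory starting in $\Omega$ lies in $P$ at some integer time. It then visits $\omega$ during the next period, which proves (b).
\end{proof}

We fix this source. The second lemma follows a small ball along its flow.

\begin{lemma}\label{tube}
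There is $c_0>0$ such that the following holds for large $A$. Let $A^{-1/2}\le d\le1$, $x_0\in\Omega_d$ and $D=\overline\BB(x_0,d\kappa^{-3})$. Then there are $\sigma_*\in[c_0,S]$ and a step function $\mu\ge0$ on $[0,\sigma_*]$ such that
\begin{gather}
X_\sigma(D)\subset\omega\quad\text{for }\sigma_*-c_0\le\sigma\le\sigma_*,\label{arrive}\\
Db(\cdot,\sigma)\ge-\mu(\sigma)I\ \text{ on }X_\sigma(D),\qquad \exp\int_0^{\sigma_*}\mu\le C\kappa.\label{compress}
\end{gather}
\end{lemma}

\begin{proof}
Integrating Lemma \ref{field}(a) along normal lines gives $|b\cdot\nabla\rho-a\rho|\le\alpha\rho$ on $\{\rho\le\rho_0\}$. Put $h(\sigma)=\rho(X_\sigma(x_0))$, and let $j\ge0$ be the first integer with $h(j)\ge\rho_0/6$. Before time $j$, the function $h$ grows by a factor at most $e^{1+\alpha}<3$ in one period. Hence, if $j\ne0$,
\[
d\exp\Big(\int_0^\sigma a-\alpha\sigma\Big)\le h(\sigma)\le\rho_0/2\qquad(0\le\sigma\le j).
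\]
In particular $j$ is finite and $j\le2\log(1/d)\le\log A$.

Let $x\in D$ and $0<\sigma\le j$. As long as $|X_\sigma(x)-X_\sigma(x_0)|<h(\sigma)$, the segment joining these two points lies in $\{\rho\le\rho_0\}$, where $-\alpha I\le Db\le(a+\alpha)I$. Therefore
\[
|X_\sigma(x)-X_\sigma(x_0)|\le d\kappa^{-3}\exp\Big(\int_0^\sigma a+\alpha\sigma\Big)\le\kappa^{-3}e^{2\alpha j}h(\sigma)\le\kappa^{-1}h(\sigma).
\]
By continuity this holds up to $\sigma=j$. So $X_\sigma(D)\subset\{\rho\le\rho_0\}$ for $0\le\sigma<j$, and $X_j(D)\subset\overline\BB(X_j(x_0),\kappa^{-1})$. The last inclusion is also true if $j=0$.

By Lemma \ref{field}(b) and compactness, there are $c_0,\sigma_0>0$ with the following property. For each $y\in\{\rho\ge\rho_0/6\}$, we have $X_\sigma(\BB(y,c_0))\subset\omega$ for all $\sigma$ in some subinterval of $[0,\sigma_0]$ of length $c_0$. Apply this to $y=X_j(x_0)$. For large $A$, periodicity gives \eqref{arrive} with $j\le\sigma_*\le j+\sigma_0\le S$. Finally, \eqref{compress} holds with $\mu=\alpha$ on $[0,j)$ and $\mu=\sup|Db|$ on $[j,\sigma_*]$.
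\end{proof}

The third lemma is a logarithmic convexity estimate with a weight transported by the drift.

\begin{lemma}\label{convex}
Let $B$ be smooth and tangent to $\partial\Omega$, and let $\phi$ be a smooth solution of the first two lines of \eqref{adj} on some time interval. Let $\Psi$ be smooth, vanish near $\partial\Omega$, and satisfy $\partial_t\Psi+B\cdot\nabla\Psi=0$. Put $z=e^\Psi\phi$ and
\[
\beta=B+2\nabla\Psi,\quad q=|\nabla\Psi|^2,\quad H=|z|_2^2,\quad \cN=\frac1H\int_\Omega(|\nabla z|^2-qz^2).
\]
Then, as long as $H>0$,
\begin{align}
H'&=-2\cN H+\int_\Omega(\nabla\cdot B)z^2,\label{H}\\
H\cN'&\le\tfrac18|\nabla\cdot B|_\infty^2H-2\int_\Omega D\beta(\nabla z,\nabla z)\notag\\
&\quad-\int_\Omega z\nabla(\nabla\cdot\beta)\cdot\nabla z-\int_\Omega(\partial_tq+\beta\cdot\nabla q)z^2.\label{N}
\end{align}
\end{lemma}

\begin{proof}
Let $Lz=\Delta z+qz$. We have $\partial_\nu z=\beta\cdot\nu=0$ on $\partial\Omega$, and
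\[
\partial_tz=Lz-\beta\cdot\nabla z-(\Delta\Psi)z.
\]
Multiplying by $2z$ and integrating gives \eqref{H}. Write $(\cdot,\cdot)$ for the $L^2$ product and put $h=\nabla\cdot\beta$. Two integrations by parts give
\begin{align*}
2(Lz,\beta\cdot\nabla z)&=\int_\Omega\big[-2D\beta(\nabla z,\nabla z)+h(|\nabla z|^2-qz^2)-(\beta\cdot\nabla q)z^2\big]\\
&=-(Lz,hz)-\int_\Omega\big[2D\beta(\nabla z,\nabla z)+z\nabla h\cdot\nabla z+(\beta\cdot\nabla q)z^2\big].
\end{align*}
Let $\mathcal R$ be the sum of the last three terms of \eqref{N}, with their signs. Since $h-2\Delta\Psi=\nabla\cdot B$,
\[
(\cN H)'=-2(Lz,\partial_tz)-\int_\Omega(\partial_tq)z^2=-2|Lz|_2^2-(Lz,(\nabla\cdot B)z)+\mathcal R.
\]
Subtract $\cN H'$ and use $(Lz,z)=-\cN H$ to obtain
\[
H\cN'=-2|Lz+\cN z|_2^2-(Lz+\cN z,(\nabla\cdot B)z)+\mathcal R.
\]
Young's inequality now gives \eqref{N}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th-obs}.} Assume $|\phi_0|_2=1$, and set
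\[
m=\frac{\kappa^{14}\Lambda}{A},\qquad d=\frac m{\sqrt\Lambda},\qquad r=\frac d{\kappa^3},\qquad R=\frac\kappa r,\qquad \ell=\kappa^3m.
\]
These definitions and the assumption on $\Lambda$ give
\begin{equation}\label{par}
m\ge\kappa^{14},\qquad A^{-1/2}\le r\le d\le\kappa^{-1},\qquad \ell R^2=A\kappa^{-3},\qquad \ell^2R^2=mA.
\end{equation}
In particular, any fixed power of $A$ is at most $e^m$ when $A$ is large.

\emph{Step 1: the weight.} By Proposition \ref{collar}, $\|\phi_0\|_{L^2(\Omega_d)}\ge e^{-Cm}$. The set $\Omega_d$ is covered by $Cr^{-N}$ balls of radius $r/2$ centered in $\Omega_d$. Hence some $x_0\in\Omega_d$ satisfies
\begin{equation}\label{ball}
\|\phi_0\|_{L^2(\BB(x_0,r/2))}\ge e^{-Cm}.
\end{equation}
Let $D,\sigma_*,\mu$ be given by Lemma \ref{tube}, and put $t_*=\sigma_*/A$. Choose $\psi_0\in C_c^\infty(\BB(x_0,r))$ with $0\le\psi_0\le1$, $\psi_0=1$ on $\BB(x_0,r/2)$, and $|D^i\psi_0|\le Cr^{-i}$ for $i\le3$.

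The function $\psi(\cdot,\sigma)=\psi_0\circ X_\sigma^{-1}$ is supported in $X_\sigma(D)$ and solves $\partial_\sigma\psi+b\cdot\nabla\psi=0$. Differentiating this equation and using \eqref{compress}, we get, for the Euclidean norms of the derivative tensors,
\[
(\partial_\sigma+b\cdot\nabla)|D^i\psi|\le i\mu|D^i\psi|+C\sum_{1\le j<i}|D^j\psi|,\qquad i=1,2,3.
\]
Since $\sigma_*\le S\le1/r$, induction on $i$ gives
\begin{equation}\label{psi}
|D^i\psi(\cdot,\sigma)|\le Cr^{-i}\exp\Big(i\int_0^\sigma\mu\Big)\le CR^i,\qquad 0\le\sigma\le\sigma_*.
\end{equation}

Set $\Psi(x,t)=\ell\psi(x,At)$. We extend everything to $-1/A\le t\le0$ by $B=0$, $\mu=0$, $\Psi=\ell\psi_0$ and $\phi=e^{t\Delta}\phi_0$. This makes sense because $\phi_0\in E_\Lambda$. The extended $B,\Psi,\phi$ are smooth, because $b$ vanishes near $\sigma=0$. We have $|\phi(-1/A)|_2\le e^{\Lambda/A}\le e^m$, and
\begin{equation}\label{energy}
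\frac d{dt}|\phi|_2^2+2|\nabla\phi|_2^2=\int_\Omega(\nabla\cdot B)\phi^2.
\end{equation}
As $|\nabla\cdot B|\le CA$, it follows that
\begin{equation}\label{rough}
\sup_{-1/A\le t\le t_*}|\phi(t)|_2^2+\int_{-1/A}^{t_*}|\nabla\phi|_2^2\,dt\le e^{Cm}.
\end{equation}

\emph{Step 2: a good starting time.} We use the notation of Lemma \ref{convex}. By \eqref{par} and \eqref{psi}, $q\le C_1mA$ for a constant $C_1$. Put $Y=\cN+(C_1+1)mA$, so that
\begin{equation}\label{Y}
Y\ge mA+|\nabla z|_2^2/H.
\end{equation}
By \eqref{ball} and \eqref{rough},
\[
\log H(0)\ge2\ell-Cm,\qquad \log H(-1/A)\le2\ell+Cm.
\]
On $[-1/A,0]$ we have $(\log H)'=-2\cN\le2C_1mA$. Thus $\log H\ge2\ell-Cm>\ell$ on this interval. Moreover, the mean value theorem gives $t_0\in[-1/A,0]$ with $Y(t_0)\le CmA$.

\emph{Step 3: the weighted norm stays large.} Let $t_1\in(0,t_*]$ be maximal such that $H\ge e^\ell$ on $[t_0,t_1]$. We estimate the three integrals in \eqref{N} on this interval.

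On the support of $\Psi$ we have $D\beta\ge-(A\mu(At)+C\ell R^2)I$. Outside it, $z=\phi$ and $|D\beta|\le CA$. Hence
\[
-2\int_\Omega D\beta(\nabla z,\nabla z)\le\big(2A\mu(At)+CA\kappa^{-3}\big)YH+CA|\nabla\phi|_2^2.
\]
Next, $|\nabla(\nabla\cdot\beta)|\le C(A+\ell R^3)$, and $\ell R^3=R^2\sqrt{mA}\le A\kappa^{-3}\sqrt Y$ by \eqref{par} and \eqref{Y}. So
\[
\left|\int_\Omega z\nabla(\nabla\cdot\beta)\cdot\nabla z\right|\le C(A+\ell R^3)\sqrt Y\,H\le C(A^2+A\kappa^{-3}Y)H.
\]
Finally, the transport equation for $\Psi$ gives
\[
|\partial_tq+\beta\cdot\nabla q|=\big|(4D^2\Psi-2DB)(\nabla\Psi,\nabla\Psi)\big|\le CmA^2.
\]
Altogether,
\[
Y'\le\big(2A\mu(At)+CA\kappa^{-3}\big)Y+CmA^2+CAe^{-\ell}|\nabla\phi|_2^2.
\]
The interval has length at most $(S+1)/A$. Gronwall's lemma, \eqref{compress} and \eqref{rough} therefore give
\[
Y\le C\kappa^2\big(mA+SmA+Ae^{Cm-\ell}\big)\le C\kappa^2SmA\quad\text{on }[t_0,t_1].
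\]
By \eqref{H}, $(\log H)'\ge-2Y-CA$. Since $\ell=\kappa^3m$ and $S^2/\kappa\to0$, we obtain for large $A$
\[
\log H(t)\ge2\ell-C\kappa^2S^2m\ge\tfrac32\ell\qquad(0\le t\le t_1).
\]
By maximality, $t_1=t_*$.

\emph{Step 4: conclusion.} For $t_*-c_0/A\le t\le t_*$, the support of $\Psi$ lies in $\omega$ by \eqref{arrive}. Using \eqref{rough}, we get
\[
e^\ell\le H(t)\le e^{2\ell}\int_\omega\phi^2+e^{Cm},\qquad\text{and so}\qquad\int_\omega\phi^2\ge\tfrac12e^{-\ell}.
\]
The maximum principle and \eqref{spec} give $|\phi(t)|_\infty\le|\phi_0|_\infty\le CA^{N/2}$. Hence
\[
\int_0^{S/A}\!\!\int_\omega|\phi|\ge C^{-1}A^{-1-N/2}e^{-\ell}\ge e^{-2\ell}.
\]
Since $\ell=\kappa^{17}\Lambda/A$, this is \eqref{obs}. \hfill$\Box$

\section{Proof of Theorem \ref{th-main}}

We look for $u$ in the form $\bar u+w$, where $\bar u$ is a prescribed density supported in $\omega$ and
\begin{equation}\label{w}
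\partial_tw=\Delta w-\nabla\cdot\big(w\nabla G(\bar u+w)\big)+cw+g,\qquad\partial_\nu w=0,\qquad w(0)=w_0.
\end{equation}
Let $\bar u,c,g,w_0$ be bounded. By \eqref{semi} and Proposition \ref{ell}, the Duhamel map of \eqref{w} is a contraction on a ball of $L^\infty$ for short times. So \eqref{w} has a unique local bounded weak solution, which continues as long as it stays bounded. The Duhamel formula also shows that $|w(t)|_\infty$ is continuous for $t>0$, with upper limit at most $|w_0|_\infty$ as $t\to0$. This justifies the continuity arguments below.

We say that $w_0$ is \emph{steered to $w_1$ in time $\tau$ at level $A$} if \eqref{e} has a weak solution on $(0,\tau)$ joining these states, with
\begin{equation}\label{level}
\|u\|_\infty\le CA,\qquad\|f\|_\infty\le CA^2.
\end{equation}
Suppose that $\bar u$ vanishes at $t=0$, at $t=\tau$, and outside a compact subset of $\omega$. Suppose also that $c$ and $g$ vanish outside $\omega$, and that
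\begin{equation}\label{adm}
\sup_t\|\bar u(t)\|_{C^2(\overline\Omega)}+\|w\|_\infty\le CA,\qquad\|\partial_t\bar u\|_\infty+\|cw+g\|_\infty\le CA^2.
\end{equation}
Then $w_0$ is steered to $w(\tau)$ in time $\tau$ at level $A$. Indeed, $u=\bar u+w$ and $v=Gu$ solve \eqref{e} with
\[
f=cw+g+\partial_t\bar u-\Delta\bar u+\nabla\bar u\cdot\nabla Gu+\bar u\,\Delta Gu.
\]
This function vanishes outside $\omega$, and \eqref{level} follows from Proposition \ref{ell}.

We first make a large state small. The mechanism is that a positive density in $\omega$ creates a drift with positive divergence outside $\omega$.

\begin{lemma}\label{damp}
Let $A\ge1$, $k\ge1$ and $|u_0|_\infty\le A/4$. Then $u_0$ is steered at level $A$, in time $(2+\log A+k)/A$, to a state whose $L^\infty$ norm is at most $e^{-k}$.
\end{lemma}

\begin{proof}
By Proposition \ref{ell}, we can fix $0\le\theta\in C_c^\infty(\omega)$ with $\gamma G\theta\ge2$ on $\overline\Omega$. Put $\sigma_1=2+\log A+k$ and $h(\sigma)=\min\{\sigma,1,\sigma_1-\sigma\}$. In \eqref{w} take
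\[
\bar u=Ah(At)\theta,\qquad c=-\bar u,\qquad g=0,\qquad w_0=u_0.
\]
As long as $|w|_\infty\le A/2$, we have
\[
c-\Delta G(\bar u+w)=-\gamma G\bar u-\Delta Gw\le A\big(1-2h(At)\big).
\]
For $0\le\sigma\le\sigma_1$ we have $\int_0^\sigma(1-2h)\le\min\{1/4,2-\sigma\}$. Proposition \ref{max} then gives
\[
|w(t)|_\infty\le\tfrac A4\min\{e^{1/4},e^{2-At}\}<\tfrac A2.
\]
So $w$ exists up to time $\sigma_1/A$, the bounds \eqref{adm} hold, and $|w(\sigma_1/A)|_\infty\le e^{-k}$.
\end{proof}

The next lemma raises the smallness to the power $3/2$ in a very short time.

\begin{lemma}\label{step}
Let $A$ be large, $k\ge20\kappa^{17}$ and $|w_0|_\infty\le e^{-k}$. Then $w_0$ is steered at level $A$, in a time
\begin{equation}\label{tau}
\tau\le C\min\{\kappa^{17}/A,\,1/k\},
\end{equation}
to a state whose $L^\infty$ norm is at most $e^{-3k/2}$. The constants do not depend on $k$.
\end{lemma}

\begin{proof}
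We first choose $\Lambda$, $\tau_1$ and $\bar u$ so that, for every $\phi_0\in E_\Lambda$, the solution of
\begin{equation}\label{back}
-\partial_t\xi=\Delta\xi+\nabla G\bar u\cdot\nabla\xi,\qquad\partial_\nu\xi=0,\qquad\xi(\tau_1)=\phi_0
\end{equation}
satisfies
\begin{equation}\label{obs2}
|\phi_0|_2\le e^{k/10}\int_0^{\tau_1}\!\!\int_\omega|\xi|.
\end{equation}

If $k\le A\kappa^{-17}$, take
\[
\Lambda=\frac{kA}{20\kappa^{17}},\qquad\tau_1=\frac SA,\qquad\bar u(x,t)=-A\,\Theta(x,S-At).
\]
Then $A\le\Lambda\le A^2\kappa^{-30}$, and $\xi(\tau_1-t)$ solves \eqref{adj}. So \eqref{obs2} is Theorem \ref{th-obs}.

If $k>A\kappa^{-17}$, take $\bar u=0$, $\Lambda=(c_*k)^2$ and $\tau_1=1/\Lambda$. Then $\xi(t)\in E_\Lambda$ and $|\xi(t)|_2\ge e^{-1}|\phi_0|_2$ on $[0,\tau_1]$. By \eqref{spec} and the inequality $\int_\omega\xi^2\le|\xi|_\infty\int_\omega|\xi|$,
\[
|\phi_0|_2\le Ce^{C\sqrt\Lambda}\int_0^{\tau_1}\!\!\int_\omega|\xi|.
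\]
This gives \eqref{obs2} if the constant $c_*>0$ is fixed small enough and $A$ is large.

In both cases put $\tau_2=2k/\Lambda$ and $\tau=\tau_1+\tau_2$. Then \eqref{tau} holds, and $\tau\le1$ for large $A$. Extend $\bar u$ by zero to $[\tau_1,\tau]$. Since $k\ge A^{17\alpha}$, every fixed power of $A$ is bounded by $k^C$. In particular,
\begin{equation}\label{poly}
\exp\int_0^\tau|\Delta G\bar u|_\infty\,dt\le e^{CS}\le k^C,\qquad\tau_2^{-1}\le k^C.
\end{equation}
By the energy identity \eqref{energy}, the solutions of \eqref{back} therefore satisfy
\begin{equation}\label{xi}
|\xi(0)|_2+\|\nabla\xi\|_2\le k^C|\phi_0|_2.
\end{equation}

Consider the linear functional $\xi|_{\omega\times(0,\tau_1)}\mapsto-\int_\Omega w_0\xi(0)$, where $\phi_0$ ranges over $E_\Lambda$. By \eqref{obs2} and \eqref{xi}, it is well defined on a subspace of $L^1(\omega\times(0,\tau_1))$ and has norm at most $k^Ce^{-9k/10}$. The Hahn-Banach theorem gives $g$, vanishing outside $\omega\times(0,\tau_1)$, such that
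\begin{equation}\label{g}
\|g\|_\infty\le k^Ce^{-9k/10},\qquad\int_\Omega w_0\xi(0)+\int_0^{\tau_1}\!\!\int_\omega g\xi=0\quad\text{for all }\phi_0\in E_\Lambda.
\end{equation}

Let $w$ solve the nonlinear problem \eqref{w} with these $\bar u$ and $g$, and with $c=0$. As long as $|w|_\infty\le1$, Proposition \ref{max} with $\lambda=|\Delta G\bar u|_\infty+2$ gives
\begin{equation}\label{wsmall}
|w(t)|_\infty\le k^Ce^{-9k/10}<1.
\end{equation}
So $w$ exists on $[0,\tau]$, where \eqref{wsmall} and \eqref{adm} hold.

It remains to estimate $w(\tau)$. Testing \eqref{w} with $\xi$ and using \eqref{g}, we find
\[
\int_\Omega w(\tau_1)\phi_0=\int_0^{\tau_1}\!\!\int_\Omega w\,\nabla Gw\cdot\nabla\xi.
\]
Thus $|\Pi_\Lambda w(\tau_1)|_2\le k^Ce^{-9k/5}$, by \eqref{xi} and \eqref{wsmall}. On $[\tau_1,\tau]$ we have $\bar u=g=0$. Since $\Lambda\tau_2/2=k$, the Duhamel formula, \eqref{semi} and \eqref{poly} yield
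\begin{align*}
|w(\tau)|_\infty&\le C\tau_2^{-N/4}\big|e^{\tau_2\Delta/2}w(\tau_1)\big|_2+C\|w\|_\infty^2\\
&\le C\tau_2^{-N/4}\big(|\Pi_\Lambda w(\tau_1)|_2+e^{-k}|w(\tau_1)|_2\big)+C\|w\|_\infty^2\le k^Ce^{-9k/5}.
\end{align*}
This is at most $e^{-3k/2}$ when $A$, and hence $k$, is large.
\end{proof}

We can now finish the proof. Given $\varepsilon>0$, choose $\alpha\in(0,1/100)$ with $2/(1-18\alpha)\le2+\varepsilon$. With a large constant $A_0$, set
\[
A=A_0+4|u_0|_\infty+T^{-1/(1-18\alpha)},\qquad k_i=20\kappa^{17}(3/2)^i\quad(i\ge0).
\]
Apply Lemma \ref{damp} with $k=k_0$, and then Lemma \ref{step} successively with $k=k_0,k_1,\dots$. We obtain times $t_0<t_1<\cdots$ and a controlled solution with $|u(t_i)|_\infty\le e^{-k_i}$. It satisfies \eqref{level} with a single constant $C$.

At most $C\log A$ of the $k_i$ are less than or equal to $A\kappa^{-17}$. The reciprocals of the others sum to at most $3\kappa^{17}/A$. Hence \eqref{tau} gives, for $A_0$ large,
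\[
T_*:=\lim_{i\to\infty}t_i\le\frac{C\kappa^{17}\log A}{A}\le A^{18\alpha-1}\le T.
\]
The functions $f$ and $\nabla Gu$ are bounded on $\Omega\times(0,T_*)$. So $u$ coincides with the solution in $W(0,T_*)$ of the linear problem \eqref{lin} with $B=\nabla Gu$, $c=0$ and $g=f$. In particular, $u$ is continuous in $L^2(\Omega)$ up to $T_*$, and $u(T_*)=\lim u(t_i)=0$.

Extend $u$ and $f$ by zero to $[T_*,T]$. Then $(u,Gu)$ is a weak solution of \eqref{e} that vanishes at time $T$. Estimate \eqref{cost} follows from \eqref{level} and the choice of $A$. \hfill$\Box$

\section{Proof of Theorem \ref{th-low}}

\noindent\textbf{Proof of (i).} Choose $\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\int_\Omega u_0\varphi=1$. Let $K=\operatorname{supp}\varphi$ and $2r=\operatorname{dist}(K,\omega)>0$. In this proof, constants may depend on $u_0$ and $\varphi$.

Let $0<\eta\le1/16$ and $T\le\min\{1,\eta/|u_0|_\infty\}$. Suppose that a control with $\|f\|_\infty\le\eta T^{-2}$ gives $u(T)=0$. As long as $|u|_\infty\le4\eta/T$, we have $|\Delta v|\le8\eta/T$, and Proposition \ref{max} gives $|u(t)|_\infty\le2e^{8\eta}\eta/T<4\eta/T$. Hence, on all of $[0,T]$,
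\[
|\Delta v|_\infty\le1/T,\qquad|\nabla v|_\infty\le C_2\eta/T,
\]
with $C_2$ independent of $\eta$ and $T$.

Assume $C_2\eta\le r$, and define
\[
\zeta(x,t)=\big(\operatorname{dist}(x,K)-C_2\eta(1-t/T)\big)_+,\qquad z=e^{-\zeta/\sqrt T}u.
\]
Then $\zeta=0$ on $K$ and $\zeta\ge r$ on $\omega$. Almost everywhere, $|\nabla\zeta|\le1$ and $\partial_t\zeta+\nabla v\cdot\nabla\zeta\ge0$. Testing \eqref{e} with $e^{-2\zeta/\sqrt T}u$ gives
\begin{align*}
\frac12\frac d{dt}|z|_2^2+|\nabla z|_2^2&=\int_\Omega\Big(\frac{|\nabla\zeta|^2}T-\frac{\Delta v}2-\frac{\partial_t\zeta+\nabla v\cdot\nabla\zeta}{\sqrt T}\Big)z^2+\int_\omega e^{-\zeta/\sqrt T}fz\\
&\le\frac2T|z|_2^2+CT^{-2}e^{-r/\sqrt T}|z|_2.
\end{align*}
Thus $\|u(t)\|_{L^2(K)}\le|z(t)|_2\le C$, uniformly in $\eta$ and $T$. Testing \eqref{e} with $\varphi$, we conclude that
\[
1=-\int_0^T\!\!\int_Ku\,(\Delta\varphi+\nabla v\cdot\nabla\varphi)\le C(T+\eta).
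\]
This is false if $\eta$ and $T$ are small. So $\mathcal C(u_0,T)\ge\eta T^{-2}$ for a fixed small $\eta$ and all small $T$. Together with Theorem \ref{th-main}, this gives \eqref{limit}. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of (ii).} We adapt the localized moment argument of Nagai \cite{Nagai} to solutions that change sign. Assume $0\in\Omega$. Fix $\varphi\in C^\infty(\overline\Omega)$ that equals $|x|^2$ near $0$, is positive away from $0$, and is constant near $\partial\Omega$.

The kernel of $G$ has the form $-\frac1{2\pi}\log|x-y|+G_1(x,y)$, where $\nabla_xG_1$ is bounded for $x\in\operatorname{supp}\nabla\varphi$ and $y\in\Omega$. By symmetrization, $\int u\nabla v\cdot\nabla\varphi=\iint\mathcal K(x,y)u(x)u(y)\,dxdy$, with
\[
\mathcal K(x,y)=-\frac{(\nabla\varphi(x)-\nabla\varphi(y))\cdot(x-y)}{4\pi|x-y|^2}+\nabla\varphi(x)\cdot\nabla_xG_1(x,y).
\]
The first term is bounded, and it equals $-1/(2\pi)$ for $x,y$ near $0$. Since $|\nabla\varphi|\le C\sqrt\varphi$, we get $|\mathcal K+\frac1{2\pi}|\le C(\sqrt{\varphi(x)}+\sqrt{\varphi(y)})$. Hence the function $J(t)=\int_\Omega u\varphi-\int_0^t\!\int_\omega f\varphi$ satisfies
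\begin{equation}\label{virial}
J'\le C|u|_1-\frac1{2\pi}\Big(\int_\Omega u\Big)^2+C|u|_1^{3/2}\Big(\int_\Omega|u|\varphi\Big)^{1/2}.
\end{equation}

Let $D=\BB(0,r)$ with $r$ small, $u_0=M\mathbf 1_D$ and $m=\pi r^2M$. Let $f$ be a null control in any time $T$, and extend $u$ and $f$ by zero for $t>T$. Suppose that
\begin{equation}\label{contra}
\int_0^{1/m}\!\!\int_\omega|f|\le r^2m.
\end{equation}
Write $u=u_1-u_2$, where $u_1,u_2\ge0$ solve \eqref{lin} with $B=\nabla v$, $c=0$, and with $(w_0,g)$ equal to $(u_0,f_+)$ and $(0,f_-)$ respectively. Integrating their equations over $\Omega$, we get on $[0,1/m]$
\[
|u_2|_1\le r^2m,\qquad|u|_1\le2m,\qquad\int_\Omega u\ge m/2.
\]
Since $|u|\le u+2u_2$, it follows that
\begin{equation}\label{Jlow}
0\le\int_\Omega|u|\varphi\le J+Cr^2m.
\end{equation}
The constants here do not depend on $r$, $M$ or $T$.

We have $J(0)\le r^2m$. As long as $J\le2r^2m$, \eqref{virial} and \eqref{Jlow} give
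\[
J'\le Cm-\frac{m^2}{8\pi}+Crm^2\le-\frac{m^2}{30},
\]
provided that $r$ is fixed small enough and $M$ is then large. Hence $J(1/m)\le r^2m-m/30$, which contradicts \eqref{Jlow} for small $r$. So \eqref{contra} fails, and
\[
\|f\|_\infty\ge\frac{r^2m^2}{|\omega|}=\frac{\pi^2r^6}{|\omega|}M^2.
\]
This proves (ii). \hfill$\Box$

\end{document}
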